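# Worst-Case Optimality Gaps of Exact Neuron-Wise Decomposition With and Without Output Refitting

Claude

*Autonomous unpublished manuscript*

***Abstract*— Decomposition algorithms for perceptrons with one hidden layer alternate a cyclic sweep over the $N$ hidden units with a least-squares refit of the output weights. The refit is thought to help in avoiding poor solutions, and we quantify its effect. We consider a bounded activation function and the squared error with weight decay in the mean-field scaling, and we assume that the subproblem in the weights of one unit is solved globally. With the refit, the error after $k$ sweeps exceeds the global minimum by $O(1/k+1/N)$. The constant depends only on the initial error, the size of the targets, and the penalty on the output weights. Multiplying all output weights by one optimal scalar already suffices. Without the refit, the limiting gap is $O(1/\log N)$. Both orders in $N$ are attained for the cosine activation, bounded targets, and an input dimension that grows with $N$. The order $1/\log N$ is attained forever by a periodic orbit that relies on ties, and for any prescribed number of sweeps by a run whose only ties come from sign symmetry.**

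***Index Terms*— Block Gauss–Seidel method, decomposition techniques, extreme learning machine, global error bounds, multilayer perceptrons.**

## I. Introduction

A perceptron with one hidden layer can be trained by visiting its hidden units in a fixed order and reoptimizing each one against the current residual. Grippo, Manno, and Sciandrone [1] combined such sweeps with the linear least-squares problem that defines the extreme learning machine [2]. Each major iteration of their algorithm DEC first minimizes the error over all output weights and then updates the units one at a time. With suitable safeguards on the steps, every limit point is stationary.

Two remarks in [1] motivate our study. The authors suggest that the global minimization over the output weights helps the method to escape poor local minimizers. They also observe that, in principle, this step could be dropped. Their convergence theory does not distinguish the two versions, since the sweep already visits every output weight.

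We therefore ask how far from the *global* minimum the method can end, as a function of the width $N$, with and without the output step. To isolate the effect of the decomposition, we assume that the subproblem of a single unit, in its input and output weights together, is solved globally. Blocks of this form are mentioned, but not analyzed, in [1].

Under the assumptions of Section II (bounded activation, squared error, and weight decay in the mean-field scaling), we prove the following.

1) With the output step, the optimality gap after $k$ sweeps is $O(1/k+1/N)$, from any starting point and for any resolution of ties. The constant does not depend on the width, the input dimension, or the number of patterns. The output step can be reduced to a rescaling by one scalar.
2) Without the output step, the limiting gap is $O(1/\log N)$.
3) For the cosine activation and an input dimension growing with $N$, neither dependence on $N$ can be improved. In particular, without the output step the method can cycle forever, for a suitable resolution of ties, at a gap of order $1/\log N$.

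Thus, in the worst case, the width needed to guarantee a gap $\varepsilon$ is of order $1/\varepsilon$ with the output step and exponential in $1/\varepsilon$ without it. The reason differs from the one suggested in [1]. Every fixed point of the exact sweep already has gap $O(1/N)$. The output step helps by ruling out cycles with a large error.

Training one unit globally can be NP-hard [3], so these are statements about the decomposition scheme and do not give polynomial-time training. The bound in 1) also holds for inexact subproblem solutions, with an additive tolerance, and for input weights drawn from a finite pool.

Section II fixes the notation, and Section III reviews earlier work. Sections IV and V give the upper bounds with and without the output step, and Section VI gives the lower bounds. Section VII concludes. The longer proofs are in Appendixes A–C.

## II. Notation and Preliminary Background

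The training set is a list of pairs $(x^p,y^p)\in R^n\times R$, $p=1,\dots,P$, with repetitions allowed. Thresholds can be included through a constant input. On $R^P$ we use the inner product $\langle u,v\rangle=P^{-1}\sum_p u_pv_p$ and its norm $\|\cdot\|$, whereas $|\cdot|$ is the Euclidean norm. Logarithms are natural.

The activation $g$ is continuous and satisfies $|g|\le1$. Hence the vector $h(w)=(g(w^Tx^p))_{p=1}^P$ satisfies $\|h(w)\|\le1$. A network of width $N$ is a list $z=(a_j,w_j)_{j=1}^N$, with output

$$f(z)=\frac1N\sum_{j=1}^N\varphi_j,\qquad \varphi_j=a_jh(w_j),$$

and error

$$E(z)=\frac12\|f(z)-y\|^2+\frac1N\sum_{j=1}^N\rho_j,\qquad \rho_j=\frac{\alpha a_j^2+\beta|w_j|^2}{2}.\tag{1}$$

We assume $0<\alpha\le1$ and $\beta\ge0$. The input weights range over a nonempty closed set $W\subseteq R^n$, and either $\beta>0$ or $W$ is compact. The case of [1] is $W=R^n$ and $\beta>0$.

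The function $PE$ is the error function of [1], with $\lambda_j=a_j/N$, $\tau_\lambda=\alpha PN$, and $\tau_w=\beta P/N$. Keeping $\alpha$ and $\beta$ fixed is the mean-field scaling (see [4]). In this scaling, duplicating every unit leaves $E$ unchanged, so different widths can be compared. Our bounds are not informative if $\tau_\lambda$ is kept small and fixed as $N$ grows, as it is in the experiments of [1].

Let $E_N^*$ be the minimum of $E$ at width $N$, and let $E^*=\inf_NE_N^*$. We state upper bounds relative to $E^*$ and lower bounds relative to $E_N^*$, which is the stronger form in each case. Given a starting point $z^0$, we set

$$E_0=\max\{E(z^0),\|y\|^2/2\},\qquad M=E_0/\alpha .$$

Every network with $E(z)\le E_0$ satisfies

$$\|f(z)\|^2\le\frac1N\sum_ja_j^2\le2M.\tag{2}$$

A *reference network* is a network $z'$ of any width such that $E(z')\le E_0$ and its output weights are optimal for its input weights. Its output $f'$ satisfies $\langle f'-y,f'\rangle\le0$, so that $\|f'\|^2\le\|y\|^2\le2E_0$. The infimum of $E$ over reference networks is $E^*$.

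Finally, let $u$ be the residual $f(z)-y$ with the contribution of unit $j$ removed, and put $\chi(w)=-\langle u,h(w)\rangle$. As a function of the weights $(a,w)$ of that unit, $NE$ equals a constant plus

$$Q(a,w)=-a\chi(w)+\frac{a^2}{2}\Big(\alpha+\frac{\|h(w)\|^2}{N}\Big)+\frac\beta2|w|^2.\tag{3}$$

## III. Decomposition Methods and Global Error Estimates

Cyclic reoptimization of ridge functions goes back to backfitting in projection pursuit [5]. For nonconvex functions of three or more blocks, Powell [6] showed that exact cyclic minimization can approach a cycle of nonstationary points. The safeguards of [1] and [7] restore stationarity, but they give no bound on the value reached.

For convex problems, exact cyclic minimization has an $O(1/k)$ rate [8], [9]. In the scaling (1), the constants of these bounds grow at least linearly with $N$. Strongly correlated blocks are also known to make the cyclic order much slower than a random one [10].

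Problem (1) is an aggregative problem in the sense of Bonnans *et al.* [11]. They prove that its convex relaxation has gap $O(1/N)$, and they reach this accuracy with a randomized Frank–Wolfe method. Liu *et al.* [12] obtain $O(1/N)$-equilibria of related games with $O(N^3)$ cyclic proximal sweeps on a convexified problem, followed by a Shapley–Folkman disaggregation. Akiyama [13] proves global convergence of a different block method, which works with auxiliary layer variables.

Greedy methods [14]–[16] construct a network with gap $O(1/N)$ by adding one unit at a time. They solve fewer subproblems than the scheme studied here, and we do not claim a faster way to construct such a network. The usefulness of rescaling the current approximation is known in that setting [14], [17].

To our knowledge, no earlier result gives a width-independent rate for deterministic cyclic minimization of (1) from an arbitrary network, or determines how large the error can be on a cycle.

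## IV. Algorithm Model With the Output Step

We consider the following scheme.

**Algorithm 1** Refitted Gauss–Seidel Method (RGS)

> **Data:** a network $z^0$ of width $N$.
>
> **For** $k=0,1,\dots$
>
> **Step A** *(Output weights).* Choose a linear subspace of $R^N$ containing the output weights $a^k$ of $z^k$. Minimize $E$ over this subspace, with the input weights fixed. Call the result $\tilde z^k$.
>
> **Step B** *(Sweep).* Starting from $\tilde z^k$, for $j=1,\dots,N$ in this order, replace $(a_j,w_j)$ by a global minimizer of (3). Call the result $z^{k+1}$.
>
> **End For**

The subspace $R^N$ gives the output step of DEC. The span of $a^k$ gives a scalar rescaling, which costs $O(P+N)$ operations when $f(z^k)$ is stored. The algorithm obtained by omitting Step A is called GS. Neither algorithm restricts the length of a step.

In RGS we may also allow inexact updates, subject to the following condition. Exact updates satisfy it with $\eta=0$.

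*Condition 1:* There is $\eta\ge0$ such that, in every sweep, the following holds.

1) No update increases $E$.
2) The new $a_j$ minimizes (3) for the new $w_j$.
3) The new pair minimizes (3) within a tolerance $\eta_j$, where $N^{-1}\sum_j\eta_j\le\eta$. ■

Both upper bounds start from the next lemma. It is a form of the averaging argument used in [11] and [15], and it relies on all units having the same feasible set and penalty.

*Lemma 1:* Let $E(z)\le E_0$ and $r=f(z)-y$. Suppose that each unit $j$ of $z$ was last modified by an update with tolerance $\eta_j$, where $N^{-1}\sum_j\eta_j\le\eta$. Let $r_j$ be the residual just after that update. Then every reference network $z'$ satisfies

$$E(z)-E(z')\le\frac1N\sum_{j=1}^N\langle r-r_j,\varphi_j-f'\rangle+\frac{4M}N+\eta.\tag{4}$$

*Proof:* Just after its update, replace unit $j$ by any unit with output $\varphi'$ and penalty $\rho'$. The resulting change in $NE$ is at least $-\eta_j$, that is,

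$$\langle r_j,\varphi'-\varphi_j\rangle+\rho'-\rho_j+\frac{\|\varphi'-\varphi_j\|^2}{2N}\ge-\eta_j.\tag{5}$$

Average (5) over $j$ and over the units of $z'$. By (2), the average of the quadratic term is at most $4M/N$. Adding the convexity inequality $\frac12\|r\|^2-\frac12\|f'-y\|^2\le\langle r,f(z)-f'\rangle$ gives (4). ■

At a fixed point of the exact sweep we have $r_j=r$ for all $j$, and the gap is at most $4M/N$. In general, however, the residual moves during a sweep, and it can do so without any decrease of $E$. The next result, proved in Appendix A, shows that Step A controls the effect of this motion.

*Proposition 1:* Under Condition 1, Algorithm RGS satisfies

$$E(z^k)-E^*\le\frac{162M}{k}+\frac{4M}{N}+\eta\qquad\text{for all }k\ge1.\tag{6}$$

■

The proof splits the sum in (4) into two parts. The part containing $\varphi_j$ is the derivative of $E$ along a rescaling of the output weights, which Step A exploits. The part containing $f'$ telescopes over the sweeps, up to a term controlled by Step A, because the order of the units is fixed.

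Algorithm DEC updates $w_j$ and $a_j$ separately. If $\beta>0$, $W=R^n$, and $g(0)=0$, no bound such as (6) is possible for separate updates: for every training set, the zero network is then a global minimizer in each of the blocks $a$, $a_j$, and $w_j$. The obstruction disappears for odd activations when the input weights are bounded instead of penalized.

*Corollary 1:* Let $g$ be odd, let $W=-W$ be compact, and let $\beta=0$. In Step B, minimize (3) globally first in $w_j$ and then in $a_j$. If $a_j=0$, so that every $w_j$ is a minimizer, choose one that maximizes $|\chi|$. Then

$$E(z^k)-E^*\le\frac{162M}{k}+\frac{11M}{\alpha N}\qquad\text{for all }k\ge1.$$

*Proof:* The claim is trivial if $\alpha N<1$, so assume $\alpha N\ge1$. Parts 1) and 2) of Condition 1 clearly hold.

Let $a^\circ$ be the old output weight and let $\chi^*=\max_W\chi=\max_W|\chi|$. Then $\min Q\ge-\chi^{*2}/(2\alpha)$. By (3), the new input weight satisfies $|\chi(w_j)|\ge\chi^*-|a^\circ|/(2N)$. Evaluating $Q$ at $a=\pm\chi^*/\alpha$ shows that we can take

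$$\eta_j=\frac{\chi^*|a^\circ|/\alpha+\chi^{*2}/\alpha^2}{2N}\le\frac{(a^\circ)^2+3\chi^{*2}/\alpha^2}{4N}.$$

Moreover, $\chi^{*2}\le\|u\|^2\le4E_0+2(a^\circ)^2/N^2$. By (2), the mean of the $\eta_j$ is therefore at most $(14M+12M/\alpha)/(4N)\le7M/(\alpha N)$. Now apply Proposition 1. ■

## V. Decomposition Without the Output Step

Without Step A, nothing exploits the derivative along the rescaling. A weaker estimate survives, because the unit written at one time is a feasible choice at every other time. Since $E(z^k)$ is nonincreasing, it has a limit.

*Proposition 2:* For $N\ge2$, every sequence generated by Algorithm GS with exact updates satisfies

$$\lim_{k\to\infty}E(z^k)-E^*\le\frac{34M}{\log N}+\frac{4M}{N}.\tag{7}$$

■

The proof is in Appendix B. It turns (5) into linear constraints on the spectral measure of the sequence of units. These constraints are then combined with nonnegative weights, in the manner of the Zames–Falb multipliers of stability theory [18].

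## VI. Worst-Case Examples

The dependence on $N$ in (6) and (7) is sharp.

*Proposition 3:* Let $g=\cos$, $\alpha=1/2$, $\beta=1/32$, and $W=R^n$. There are absolute constants $c>0$ and $N_0$ such that, for every $N\ge N_0$, each of the following holds for some input dimension, some training set with $|y^p|\le1$, and some $z^0$ with $E(z^0)\le1/2$.

1) The point $z^0$ is a global minimizer with respect to $a$ and with respect to each pair $(a_j,w_j)$, and $E(z^0)-E_N^*\ge c/N$.
2) Algorithm GS can generate a periodic sequence of nonstationary points such that $E(z^k)-E_N^*\ge c/\log N$ for all $k$.
3) Given $\bar k$, on which the example may depend, every subproblem in the first $\bar k$ sweeps of GS has a unique solution up to the sign of $w_j$, and $E(z^{\bar k})-E_N^*\ge c/\log N$.

The statements hold with or without thresholds. ■

The proof is in Appendix C. In these examples $M\le1$. Hence, over this class of training sets and starting points, and over all resolutions of ties, the worst limiting gap is

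$$\Theta(1/N)\ \text{ for RGS},\qquad\Theta(1/\log N)\ \text{ for GS}.$$

In part 2), each update replaces a unit by a different one that is exactly as good. Part 3) shows that no rule for resolving ties can give GS a better bound, uniformly over the class, after any finite number of sweeps. On the same data, $N$ sweeps of RGS reach a gap of at most $166/N$.

The construction superposes rotating sequences of units at about $N/2$ frequencies, with comparable total weight in each octave. Sequences built from roots of unity have also been used to construct cycles of the heavy-ball method [19].

## VII. Conclusion

When the unit subproblems are solved globally and the weight decay follows the mean-field scaling, the output step of [1] changes the worst limiting gap from order $1/\log N$ to order $1/N$. It also gives a rate $O(1/k)$ that is independent of the width. One scalar minimization per sweep is enough for both effects.

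Our constants have not been optimized, and the separation is asymptotic in $N$. We do not know whether the term $1/k$ in (6) is sharp. The upper bounds cover the logistic activation, but the lower bounds use the cosine and a growing input dimension. Whether the order $1/\log N$ occurs for the logistic activation with bounded targets remains open.

## Appendix A

*Proof of Proposition 1:* Fix a reference network $z'$, and let $d_k=E(z^k)-E(\tilde z^k)$ be the decrease at Step A. For $k\ge1$ we apply Lemma 1 to $z=z^k$ and estimate the two parts of the sum in (4).

*The terms containing $\varphi_j$.* Part 2) of Condition 1 gives $\langle r_j,\varphi_j\rangle=-\alpha a_j^2$. Hence

$$\sigma:=\frac1N\sum_j\langle r-r_j,\varphi_j\rangle=\langle r,f(z^k)\rangle+\frac\alpha N\sum_ja_j^2.\tag{8}$$

This is the derivative at $s=1$ of the quadratic function $s\mapsto E(sa^k,w^k)$. Its second derivative is $\|f(z^k)\|^2+\alpha N^{-1}\sum_ja_j^2$, which is at most $4M$ by (2). The subspace of Step A contains every $sa^k$, so $d_k\ge\sigma^2/(8M)$, that is,

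$$\sigma\le\sqrt{8Md_k}.\tag{9}$$

*The terms containing $f'$.* Define

$$b(z)=\frac1{N^2}\sum_{i=1}^N(i-1)\langle\varphi_i,f'\rangle .$$

Let $\tilde\varphi_i^{k-1}$ and $\varphi_i^k$ be the unit outputs of $\tilde z^{k-1}$ and $z^k$. Since $r-r_j=N^{-1}\sum_{i>j}(\varphi_i^k-\tilde\varphi_i^{k-1})$, we have

$$-\frac1N\sum_j\langle r-r_j,f'\rangle=b(\tilde z^{k-1})-b(z^k).\tag{10}$$

For fixed input weights, $b$ is linear in $a$. The Cauchy–Schwarz inequality and $\|f'\|^2\le2E_0$ give

$$|b(z)|\le\Big(\frac{2E_0}{3}\cdot\frac1N\sum_ia_i^2\Big)^{1/2}.\tag{11}$$

Thus $b_k:=b(\tilde z^k)$ satisfies $|b_k|\le1.2M$. Since $\tilde a^k$ minimizes a quadratic function over a subspace containing $a^k$, we also have $d_k\ge\frac{\alpha}{2N}|\tilde a^k-a^k|^2$. Applying (11) to $\tilde a^k-a^k$ yields

$$|b_k-b(z^k)|\le\sqrt{4Md_k/3}.\tag{12}$$

*The recursion.* Put $e_k=E(z^k)-E(z')-4M/N-\eta$. This sequence is nonincreasing, $e_1\le M$, and $d_k\le e_k-e_{k+1}$. As $\sqrt8+\sqrt{4/3}<4$, relations (4), (9), (10), and (12) give

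$$e_k\le4\sqrt{M(e_k-e_{k+1})}+b_{k-1}-b_k.\tag{13}$$

We show by induction that $me_m\le81M$ for $m=1,2,4,\dots$. Assume this for $m$. If $e_{2m}\le0$, there is nothing to prove. Otherwise, sum (13) over $m\le k<2m$ and use the Cauchy–Schwarz inequality to obtain

$$me_{2m}\le4\sqrt{Mm(e_m-e_{2m})}+2.4M\le38.4M.$$

Hence $2me_{2m}\le81M$. By monotonicity, $e_k\le162M/k$ for every $k\ge1$. Taking the infimum over $z'$ proves (6). ■

## Appendix B

*Proof of Proposition 2:* Number the individual updates $t=1,2,\dots$, and let $\varphi_t$ and $\rho_t$ be the output and the penalty of the unit written at time $t$. Both sequences are bounded. For $t\ge N$, the residual after update $t$ is

$$r_t=f_t-y,\qquad f_t=\frac1N\sum_{i=0}^{N-1}\varphi_{t-i}.$$

*The spectral measure.* By a diagonal argument, there is a sequence of horizons along which the time average of $\langle\varphi_t,\varphi_{t+m}\rangle$ converges, for every integer $m$, to a limit $C(m)$. All time averages below are taken along this sequence.

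The sequence $C$ is even and positive semidefinite, and $C(0)\le2M$ by (2). By Herglotz's theorem [20], every positive semidefinite sequence has the form $C(m)=\int\zeta^m\,d\mu(\zeta)$, where $\mu$ is a positive measure of mass $C(0)$ on the unit circle.

Apply (5) at time $t$, taking as competitor the unit written at time $t+m$, and average over $t$. The terms containing $y$ and the penalties cancel. The quadratic term contributes $(C(0)-C(m))/N$. We obtain $\sum_{i=1}^{N-1}[C(m+i)-C(i)]\ge0$, that is,

$$\operatorname{Re}\int(1-\zeta^m)\sum_{i=1}^{N-1}\zeta^i\,d\mu\le0\qquad\text{for all }m\ge1.\tag{14}$$

*The multiplier.* Let

$$\Lambda(\zeta)=(3-\log(1-\zeta))^2=\sum_{m\ge0}c_m\zeta^m.$$

Here $c_0=9$ and $c_m=(6+2H_{m-1})/m$, where $H_m=\sum_{i=1}^m1/i$. These coefficients decrease to zero. The series $\sum_{m\ge1}(c_{m-1}-c_m)(1-\zeta^m)$ therefore has nonnegative weights and converges uniformly on the closed disk. Its sum is $(1-\zeta)\Lambda(\zeta)$ for $\zeta\ne1$, and zero for $\zeta=1$. Combining the inequalities (14) with these weights gives

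$$\operatorname{Re}\int_{\zeta\ne1}\Lambda(\zeta)\big[(1-\zeta^N)-(1-\zeta)\big]\,d\mu\le0.\tag{15}$$

Put $\ell=3-\log|1-\zeta|\ge3-\log2$ and $v=|1-\zeta^N|$. The imaginary part of $\log(1-\zeta)$ has modulus at most $\pi/2\le\ell/\sqrt2$. Hence

$$\operatorname{Re}\Lambda\ge\ell^2/2,\qquad|\operatorname{Im}\Lambda|\le\pi\ell,\qquad|\Lambda||1-\zeta|\le\tfrac32\ell^2e^{3-\ell}\le16.$$

Since $\operatorname{Re}(1-\zeta^N)=v^2/2$, it follows that

$$\operatorname{Re}[\Lambda(1-\zeta^N)]\ge\ell^2v^2/4-\pi\ell v\ge\ell^2v^2/8-2\pi^2.$$

Then (15) gives $\int_{\zeta\ne1}\ell^2v^2\,d\mu\le8(2\pi^2+16)C(0)\le17^2C(0)$. By the Cauchy–Schwarz inequality,

$$\int_{\zeta\ne1}\ell v\,d\mu\le17C(0)\le34M.\tag{16}$$

*The gap.* Apply Lemma 1 after update $t\ge N$. The sum in (4) becomes

$$\frac1N\sum_{i=0}^{N-1}\langle f_t-f_{t-i},\varphi_{t-i}-f'\rangle .$$

The terms containing $f'$ have time average zero. With $D(\zeta)=N^{-1}\sum_{i=0}^{N-1}\zeta^i$, the remaining terms have time average

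$$\int(|D|^2-\operatorname{Re}D)\,d\mu\le\int_{\zeta\ne1}|D||1-D|\,d\mu.$$

Let $s=N|1-\zeta|$. Then $|D|=v/s$ and $|1-D|\le\min\{s/2,2\}$, so that $|D||1-D|\le v\min\{1/2,2/s\}$. If $s\le\sqrt N$, then $\ell\ge\frac12\log N$. If $s>\sqrt N$, then $2/s\le2/\log N\le\ell/\log N$. In both cases,

$$|D||1-D|\le\ell v/\log N.$$

Using (16) and taking the infimum over $z'$, we obtain (7). ■

## Appendix C

We first reduce Proposition 3 to the construction of a random sequence of signs. Expectation is denoted by $\mathbb E$.

Let $T$ be a positive multiple of $N$. Let $(s_t)$, indexed modulo $T$, be a random vector of signs whose law is shift invariant and has rational probabilities. Put

$$S(t)=\sum_{i=1}^{N-1}\mathbb E[s_0s_{t+i}].$$

Shift invariance gives $S(-N)=S(0)$. We call $(s_t)$ a *pattern* of period $T$ if

$$S(0)\le-0.99\quad\text{and}\quad S(t)>S(0)\ \text{ for all }t\not\equiv0,-N\pmod T.$$

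Its *depth* is $\Gamma=-S(0)/N\in(0,1)$.

*Lemma 2:* Let $N\ge200$, let $g,\alpha,\beta,W$ be as in Proposition 3, and let a pattern be given. Each of the following holds for some training set with $|y^p|\le1$ and some $z^0$ with $E(z^0)\le1/2$, with or without thresholds.

1) GS can generate a periodic sequence with $E(z^k)-E_N^*\ge\Gamma/3000$ for all $k$. This sequence is constant if $T=N$, and its points are nonstationary if $\Gamma>1/N$.
2) Every subproblem in the first $T/N-1$ sweeps has a unique solution up to the sign of $w_j$, and the same inequality holds for $k\le T/N-1$.

*Proof:* *The training set.* Let $n=T+N$, and let $e_1,\dots,e_n$ be the coordinate vectors. Call the indices $1,\dots,T$ *active*, and read them modulo $T$. Call the other $N$ indices *spare*, and attach to them independent fair signs $s_i$. Set

$$\theta=\frac1{200},\qquad\bar a=\frac1{2\,[1+\theta(1+S(0))/N]},\qquad\bar c=1-\bar a\,\frac{N-1}N.$$

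Both $\bar a$ and $\bar c$ lie in $[0.497,0.503]$.

Take a large integer $\kappa$ and positive integers $\kappa_i$, and put

$$\beta_i=\beta\,\frac{4\kappa_i+1}{4\kappa+1},\qquad\gamma_i=(4\kappa_i+1)\frac\pi2 .$$

For spare indices we take $\kappa_i=\kappa$. For active indices we require

$$0.2\,\theta\Gamma\le(\beta_i-\beta)/2\le0.22\,\theta\Gamma,\tag{17}$$

which implies $\beta_i\le1.1\beta$. For part 1), the active $\beta_i$ are equal. For part 2), they decrease strictly with $i=1,\dots,T$, and their spread is as small as we need. Both choices are possible for large $\kappa$. The number

$$y_0=-\frac{\beta_i}{\bar a(1/2-\theta)\gamma_i}\tag{18}$$

does not depend on $i$, and $|y_0|\le1/2000$ for large $\kappa$.

We use the coordinates $v_i=w_i\sqrt{\beta/\beta_i}$ and $\xi_i=x_i\sqrt{\beta_i/\beta}$. In these coordinates $w^Tx=v^T\xi$ and $\beta|w|^2=\sum_i\beta_iv_i^2$.

Let $L$ be a large odd integer, and let $\epsilon_0,\dots,\epsilon_n$ be further independent fair signs. We describe the training set by the law of a uniformly chosen pair $(\xi,y)$. All probabilities are rational, so this law is that of a finite list. There are three groups of pairs.

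- *Group 1, of mass $1/2$.* With probability $1/2$, $\xi=0$ and $y=1$. Otherwise $y=-1$, and the $\xi_i$ are independent, each equal to $\pi$ times a sum of $L$ independent fair signs.
- *Group 2, of mass $1/2-\theta$.* Here $\xi_i=\epsilon_i\gamma_i$ and $y=y_0$.
- *Group 3, of mass $\theta$.* Here $\xi_i=\epsilon_0\pi(1-s_i)/2$ and $y=0$.

For $v=\pm e_i$, the feature $\cos(v^T\xi)$ equals $y$ on group 1, zero on group 2, and $s_i$ on group 3.

*The subproblem.* Suppose that the other $N-1$ units are $(\bar a,\pm e_l)$, with $l\in I=\{t-N+1,\dots,t-1\}$. Their residual $u$ equals $-\bar cy$, $-y_0$, and $(\bar a/N)\sum_{l\in I}s_l$ on the three groups. Consequently,

$$\chi(v)=\frac{\bar c}2V(v)+\Big(\frac12-\theta\Big)y_0\prod_i\cos(\gamma_iv_i)-\frac{\theta\bar a}N\,\mathbb E\Big[\sum_{l\in I}s_l\cos(v^T\xi)\,\Big|\,\text{group 3}\Big],\tag{19}$$

where

$$V(v)=\mathbb E[y\cos(v^T\xi)\mid\text{group 1}]=\frac12\Big(1-\prod_i\cos^L(\pi v_i)\Big)\in[0,1].$$

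In particular, $|\chi-\bar cV/2|\le0.003$. The minimum of (3) over $a$ is attained at $a=2\chi/(1+2\|h\|^2/N)$, and it equals

$$q(v)=-\frac{\chi(v)^2}{1+2\|h(v)\|^2/N}+\frac12\sum_i\beta_iv_i^2.$$

This function is even, continuous, and coercive. We now determine its global minimizers.

*Comparison of the coordinate vectors.* Let $S_i=S(i-t)$ for active $i$, and $S_i=0$ for spare $i$. Then $q(e_i)=F(S_i)+\beta_i/2$, where

$$F(S)=-\frac{(\bar c/2-\theta\bar aS/N)^2}{1+(1+2\theta)/N},\qquad F'(S)\ge\frac{0.24\,\theta}N\quad\text{for }|S|\le N.$$

By (17), every spare index satisfies $q(e_i)-q(e_t)\ge0.02\,\theta\Gamma>0$. By the definition of a pattern, the indices minimizing $q(e_i)$ are therefore $t$ and $t-N$ in part 1). In part 2), for $N<t\le T$ and a small enough spread, the only minimizing index is $t$. At a minimizing index we have $S_i=S(0)$, and the definition of $\bar a$ makes the optimal output weight equal to $\bar a$.

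*Localization.* We have $q(e_t)\le-0.2455^2/1.01+1.1/64<-0.04$. If $V(v)\le3/4$, then $|\chi(v)|\le0.192$, and so $q(v)>-0.04$. Thus every global minimizer $v$ satisfies $V(v)>3/4$, and its optimal output weight lies in $[1/3,1]$.

Write $v=\nu+d$, with $\nu$ an integer vector and $|d_i|\le1/2$. Recall that $0\le\cos(\pi d_i)\le e^{-\pi^2d_i^2/2}$. The inequality $V(v)>3/4$ forces $\sum_i\nu_i$ to be odd and $x:=\pi^2L|d|^2/2$ to be less than $\log2$. Therefore

$$\frac14>1-V(v)\ge\frac{1-e^{-x}}2\ge\frac x4\ge L|d|^2.\tag{20}$$

If $\nu$ is not of the form $\pm e_i$, then $|\nu|^2\ge3$. For $L\ge3$ this gives $|v|^2\ge2$, and hence $q(v)\ge-0.255^2+2/64>-0.04$, which is impossible. Up to sign, we thus have $v=e_i+d$ with $|d|<1/(2\sqrt L)$.

*Exact location.* Let $Q_0$ be the function obtained from (3) by replacing the features on group 1 with the targets, and let $q_0=\min_aQ_0$. The function $q_0$ is smooth, does not depend on $L$, and agrees with $q$ at every $e_i$.

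On group 1 we have $\cos^2(v^T\xi)\ge2y\cos(v^T\xi)-1$. Hence, for $a\in[1/3,1]$,

$$Q-Q_0\ge(1-V)\Big(\frac{a\bar c}2-\frac{a^2}{2N}\Big)\ge\frac{1-V}{20}.$$

By (20), the global minimizer $v=e_i+d$ satisfies

$$q(v)\ge q_0(v)+L|d|^2/20.\tag{21}$$

For large $L$, the continuity of $q_0$ then excludes every index $i$ that does not minimize $q(e_i)$.

For a minimizing index we have $\nabla q_0(e_i)=\nabla_vQ_0(\bar a,e_i)$, and this gradient vanishes. Indeed, the features on group 3 and the squared features on group 2 have zero gradient at $e_i$. The remaining terms give $[\bar a(1/2-\theta)y_0\gamma_i+\beta_i]e_i$, which is zero by (18). Thus $q_0(v)\ge q(e_i)-A|d|^2$, with $A$ independent of $L$, and (21) forces $d=0$ once $L>20A$.

There are finitely many values of $t$, so one $L$ serves for all of them. We conclude that the solutions of the subproblem are exactly the pairs $(\bar a,\pm e_i)$ with $i$ a minimizing index.

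*Thresholds.* The training set and $u$ are invariant under $\xi\mapsto-\xi$. A unit with threshold $w_0$ has feature $\cos w_0\cos(v^T\xi)+\sin w_0\sin(v^T\xi)$, whose second term is odd in $\xi$. Its value in (3) is therefore at least $Q(a\cos w_0,v)+\beta w_0^2/2$. Hence every solution has $w_0=0$.

*The run.* Let $z^0$ consist of the units $(\bar a,e_j)$, $j=1,\dots,N$. Direct substitution gives $E(z^0)<0.15$. For $t=N+1,N+2,\dots$, the next update replaces the unit with index $t-N$ by $(\bar a,\pm e_t)$. In part 1) this choice is always admissible, and with the plus sign it gives a periodic sequence, which is constant if $T=N$. In part 2) it is forced for $t\le T$.

Let $z$ be any network of this run, and let $\bar s$ be the mean of its $N$ signs $s_l$. Compare $z$ with the network $z'$ formed by the spare units $(\bar a,e_i)$. The two outputs agree on groups 1 and 2. By (17) and $1/N\le\Gamma/0.99$,

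$$E(z)-E(z')\ge0.2\,\theta\Gamma+\frac{\theta\bar a^2}2\Big(\mathbb E\bar s^2-\frac1N\Big)\ge0.2\,\theta\Gamma-\frac{0.127\,\theta}N\ge\frac\Gamma{3000}.$$

Finally, at the points of the periodic sequence, the derivative (8) equals

$$\theta\bar a^2\Big[\mathbb E\bar s^2-\frac{1+S(0)}N\Big]\ge\theta\bar a^2\Big(\Gamma-\frac1N\Big).$$

These points are therefore nonstationary if $\Gamma>1/N$. ■

*Lemma 3:* There is an absolute constant $c_1>0$ such that, for all sufficiently large $N$, there are patterns with arbitrarily large period and depth $\Gamma\ge c_1/\log N$.

*Proof:* Let $m_0=\lfloor N/2\rfloor$, $H=\sum_{m=1}^{m_0}1/m$, $K=\lceil40\pi H\rceil$, and $\delta=2\pi/K$. Then $\delta\le1/(20H)$, and $\delta$ is of order $1/\log N$. Define probabilities $p_1,\dots,p_{m_0+1}$ by

$$p_{m+1}=\frac1{Hm^2}\quad(1\le m\le m_0),\qquad p_1=1-\sum_{m\ge2}p_m.$$

For large $N$ we have $p_1\ge1/2$, and $\sum_mmp_m=2$. Put

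$$\omega_m=\frac{2\pi m-\delta}N,\qquad Z(t)=\sum_mp_me^{\mathrm i\omega_mt}.$$

*The main inequality.* We claim that

$$\operatorname{Re}\big(e^{-\mathrm i\delta/2}Z(t)\big)\le\cos(\delta/2),\tag{22}$$

with equality exactly when $t\equiv0,-N\pmod{KN}$.

Write $t=j+qN$ with $|j|\le N/2$. The left side of (22) is $\operatorname{Re}(e^{-\mathrm i\psi}Z(j))$, where $\psi=(q+1/2)\delta$. The distance from $\psi$ to the multiples of $2\pi$ is at least $\delta/2$, with equality exactly when $q\equiv0,-1\pmod K$. This settles the case $j=0$.

For $j\ne0$, put $x=2\pi|j|/N\in[2\pi/N,\pi]$. Since $1-\cos\tau\ge2\tau^2/\pi^2$ on $[0,\pi]$,

$$1-|Z(j)|^2=\sum_{m,l}p_mp_l\big(1-\cos((m-l)x)\big)\ge\frac{2p_1}H\sum_{1\le m\le\pi/x}\frac{1-\cos mx}{m^2}\ge\frac x{\pi H}.$$

Hence $|Z(j)|\le1-x/(2\pi H)$. We also have $|1-Z(j)|\le x\sum_mmp_m=2x$. Writing $Z(j)=|Z(j)|e^{\mathrm i\phi}$ with $|\phi|\le\pi$, we obtain

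$$|\phi|\le\frac\pi2|1-e^{\mathrm i\phi}|\le\pi|1-Z(j)|\le2\pi x.$$

Next, $\cos(\phi-\psi)\le\cos(\delta/2)+|\phi|\delta/2$. For $|\phi|\le\delta/2$ this follows from the mean value theorem, and otherwise the right side exceeds one. Therefore

$$\operatorname{Re}(e^{-\mathrm i\psi}Z(j))\le\Big(1-\frac x{2\pi H}\Big)\cos\frac\delta2+\frac{\pi x}{20H}<\cos\frac\delta2,$$

because $\cos(\delta/2)>\pi^2/10$. This proves the claim.

*A bounded process.* Summing a geometric series gives

$$\sum_{i=1}^{N-1}\cos(\omega_m(t+i))=-b_m\cos\Big(\omega_mt-\frac\delta2\Big),\qquad b_m=\frac{\sin((\delta+\omega_m)/2)}{\sin(\omega_m/2)}\ge\frac{N\sin(\delta/2)}{\pi m}.\tag{23}$$

Thus $J=\sum_mp_m/b_m$ is at most $2\pi/(N\sin(\delta/2))$.

Let $X_t=\cos(\omega t+\Theta)$, where $\Theta$ is uniform on $[0,2\pi)$ and, independently, $\omega=\omega_m$ with probability $p_m/(b_mJ)$. This process is stationary and has period $KN$. By (23),

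$$S_X(t):=\sum_{i=1}^{N-1}\mathbb E[X_0X_{t+i}]=-\frac1{2J}\operatorname{Re}\big(e^{-\mathrm i\delta/2}Z(t)\big).$$

By (22), $S_X$ is minimized exactly at $t\equiv0,-N\pmod{KN}$, and $-S_X(0)/N\ge\sin\delta/(8\pi)$.

*Lengthening the period.* Let $K'$ be any positive multiple of $K$, and put $T=K'N$ and $\delta'=2\pi/K'$. With a small probability, replace $\omega$ by $\omega'=(2\pi-\delta')/N$. By the identity in (23), the new $S_X$ is a positive multiple of the old one plus a small positive multiple of $-\cos(\omega't-\delta'/2)$.

At $t=qN$, the last expression is $-\cos((q+1/2)\delta')$, which is smallest exactly when $q\equiv0,-1\pmod{K'}$. If the probability is small enough, the new $S_X$ is therefore minimized exactly at $t\equiv0,-N\pmod T$.

*Rounding.* Given $X$, draw independent signs $s_t$, for $t$ modulo $T$, with means $X_t$. This preserves the covariances at nonzero lags and can only increase the one at lag zero. Hence $S(0)=S_X(0)$ and $S(t)\ge S_X(t)$ for all $t$.

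Finally, approximate the law of $(s_t)$ by a rational law and average it over the shifts. A close enough approximation preserves the finitely many strict inequalities and gives $\Gamma\ge\sin\delta/(9\pi)$. For large $N$ we then have $S(0)\le-0.99$, which completes the proof. ■

*Proof of Proposition 3:* For part 1), take $T=N$, and let $s$ be uniform on the sign vectors that minimize $|\sum_ts_t|$. The covariance of two distinct signs is $-1/(N-1)$ for even $N$ and $-1/N$ for odd $N$. Thus $S(0)\le-0.99$ and $S(t)>0$ for $t\not\equiv0\pmod N$. This is a pattern of depth at least $0.99/N$.

By Lemma 2, the point $z^0$ is a global minimizer with respect to each pair, and its gap is at least $0.99/(3000N)$. In particular, all derivatives with respect to the $a_j$ vanish at $z^0$. By convexity, $z^0$ is also a global minimizer with respect to $a$.

Parts 2) and 3) follow by applying Lemma 2 to the patterns of Lemma 3, with $T\ge(\bar k+1)N$ in part 3). ■
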